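# The Vertex Separator Polytope: A Short Proof of the Facet Theorem for Orderly Dominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every minimal connected dominator $S$ of a graph gives a valid inequality for the vertex separator polytope. Suppose that the polytope is full dimensional, that $|S|$ does not exceed the bound on the shores, and that each vertex outside $S$ meets one of three conditions of Balas and de Souza. These authors proved that an orderly $S$ then yields a facet if and only if it is not exceptional. Their proof is a long determinant computation. We give a self-contained proof that uses no matrices: exchanging the two shores reduces the question to one about vertex weights, and a two-term recurrence answers it. Under the same three assumptions, the reduction also characterizes the facet defining inequalities when $S$ is not orderly.

## 1 Introduction

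Let $G=(V,E)$ be a connected graph and $b$ a positive integer. An ordered pair $(A,B)$ of disjoint nonempty subsets of $V$ is *feasible* if

(i) no edge joins $A$ to $B$,

(ii) $|A|\le b$ and $|B|\le b$.

The set $V\setminus(A\cup B)$ is then a *separator* with *shores* $A$ and $B$, and the vertex separator problem is to find a separator of least cost. The incidence vector $u$ of $(A,B)$ has $u_{i1}=1$ for $i\in A$, $u_{i2}=1$ for $i\in B$, and all other entries zero. The convex hull of these vectors is the *vertex separator polytope* $P(G,b)$.

Balas and de Souza [2] introduced this polytope, and used its inequalities in a branch-and-cut algorithm [3]. Further inequalities and formulations appear in [4, 6, 8], and [1] reviews the polyhedral work on related problems. The central theme of [2] is the link between separators and dominating sets. Its main result on connected dominators, Theorem 5.8, is our subject. (Statement numbers and comparisons refer to the report version of [2].)

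The proof in [2] forms a matrix of order $2|S|$ from points of the face. It takes two successive Schur complements, computes an explicit inverse, applies two rounds of column operations, and evaluates the remaining determinant separately for each parity. We know of no other proof.

We use the same points of the face as [2], and Propositions 2.1 and 2.2 reprove the few facts about them that we need. What we replace is the whole matrix computation. The tools for this are classical: the indirect method for proving facets [7], and the subtraction of an equation from its image under a symmetry.

For a vector $w$ indexed by vertices, $w(X)$ is the sum of its entries over $X$. We also put $u(X)=\sum_{i\in X}(u_{i1}+u_{i2})$. The subgraph induced by $X$ is $G[X]$, and components are identified with their vertex sets. We abbreviate $X\setminus\{i\}$ to $X-i$ and $X\cup\{v\}$ to $X+v$. A set $S$ is a *connected dominator* if $G[S]$ is connected and every vertex outside $S$ has a neighbor in $S$. It is *minimal* if no proper subset is a connected dominator.

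We need one fact from polyhedral theory [7, Chapter I.4]. A nonempty proper face of a full dimensional polytope, defined by $\pi u\le\pi_0$, is a facet if and only if every linear equation that holds on it is a multiple of $\pi u=\pi_0$.

Section 2 describes the points of the face defined by a minimal connected dominator. Section 3 proves the theorem of Balas and de Souza. Section 4, which that proof does not need, treats dominators that are not orderly.

## 2 Separators and Splits of a Dominator

As in Theorem 5.8 of [2], we assume from here on that **$P(G,b)$ is full dimensional and $S$ is a minimal connected dominator with $s:=|S|\le b$.**

The shores of a feasible pair cannot cover $S$. If they did, the connected set $S$ would lie in one shore, and since $S$ dominates, the other shore would be empty. Hence

$$u(S)\le s-1 \tag{2.1}$$

is valid for $P(G,b)$. Full dimensionality therefore forces $s\ge2$.

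Call a feasible pair *tight* if its shores miss exactly one vertex of $S$. The face $F$ defined by (2.1) is the convex hull of the incidence vectors of the tight pairs. If $(A,B)$ is tight, so is $(B,A)$.

For $i\in S$, let $P(i)$ be the set of vertices outside $S$ whose only neighbor in $S$ is $i$. Put

$$S_D=\{i\in S:P(i)\ne\emptyset\},\qquad S_Q=S\setminus S_D,\qquad d=|S_D|,\qquad q=|S_Q|.$$

**Definition 1.** A *split at* $i\in S$ is an ordered partition $(X,Y)$ of $S-i$ with no edge between $X$ and $Y$, in which an empty part is allowed only if $i\in S_D$.

There is a split at every $i\in S$. For $i\in S_D$, take $(S-i,\emptyset)$. For $i\in S_Q$, the set $S-i$ still dominates $G$, so $G[S-i]$ is disconnected by minimality.

**Proposition 2.1.** *The pairs $(A\cap S,B\cap S)$ with $(A,B)$ tight are exactly the splits.*

*Proof.* Let $(A,B)$ be a tight pair that misses $i\in S$. If, say, $B\cap S=\emptyset$, then $A\supseteq S-i$. Hence $\emptyset\ne B\subseteq P(i)$ and $i\in S_D$. So $(A\cap S,B\cap S)$ is always a split.

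Conversely, a split with nonempty parts is itself a tight pair. The split $(S-i,\emptyset)$ comes from the tight pair $(S-i,\{\ell\})$ with $\ell\in P(i)$, and $(\emptyset,S-i)$ comes from its reverse. □

We call a vertex $v\notin S$ *free* if at least one of the following holds:

(a) for some $i\in S$, the graph $G[S-i+v]$ has at least three components, or has two components neither of which is $\{v\}$;

(b) for some $i\in S$, there is a vertex $\ell\in P(i)$ distinct from $v$ and not adjacent to $v$;

(c) for some $i\in S$, the set $P(i)$ contains $v$ and another vertex $\ell$.

These are the conditions of Propositions 5.4, 5.5 and 5.6 of [2]. The size bounds attached to them there follow from $s\le b$.

**Proposition 2.2.** *If $v$ is free, there is a tight pair $(A,B)$ with $v\notin A$ such that $(A+v,B)$ is also tight.*

*Proof.* In case (a), let $B$ be a component of $G[S-i+v]$ that does not contain $v$. Let $A=(S-i)\setminus B$, which is nonempty by (a). In case (b), take $A=S-i$ and $B=\{\ell\}$. In case (c), take $A=\{\ell\}$ and $B=S-i$. In each case no edge joins $A+v$ to $B$, and both sets have at most $s\le b$ vertices. □

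## 3 Facets of $P(G,b)$ from Orderly Dominators

**Definition 2.** A vector $w\in\mathbb R^S$ is *balanced* if $w(X)=w(Y)$ for every split $(X,Y)$.

**Proposition 3.1.** *Suppose every vertex outside $S$ is free. Then $F$ is a facet of $P(G,b)$ if and only if the only balanced vector is $0$.*

*Proof.* Necessity. Let $w\neq0$ be balanced. By Proposition 2.1, the equation $\sum_{i\in S}w_i(u_{i1}-u_{i2})=0$ holds on $F$. It is not a multiple of $u(S)=s-1$, so $F$ is not a facet.

Sufficiency. Suppose $\alpha,\beta\in\mathbb R^V$ and $\gamma\in\mathbb R$ satisfy $\alpha(A)+\beta(B)=\gamma$ for all tight pairs $(A,B)$. For $v\notin S$, the two pairs of Proposition 2.2 give $\alpha_v=0$, and their reverses give $\beta_v=0$. By Proposition 2.1, every split $(X,Y)$ now satisfies

$$\alpha(X)+\beta(Y)=\gamma=\alpha(Y)+\beta(X).$$

Thus $\alpha-\beta$, restricted to $S$, is balanced, and so $\alpha=\beta$. A split at $i$ then gives $\alpha(S)-\alpha_i=\gamma$. Hence the $\alpha_i$, $i\in S$, have a common value $\lambda$, and $\gamma=\lambda(s-1)$. The equation is therefore $\lambda$ times $u(S)=s-1$. □

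We next recall two notions from [2]. The set $S$ is *orderly* if $q=0$, or if both of the following hold:

- $G[S-i]$ is connected for every $i\in S_D$;
- $S_Q$ can be listed as $i_1,\dots,i_q$ so that each $G[S-i_r]$ has exactly two components, $L_r\supseteq\{i_1,\dots,i_{r-1}\}$ and $R_r\supseteq\{i_{r+1},\dots,i_q\}$.

For an orderly $S$, put

$$a_r=|R_r\cap S_D|,\qquad \Delta=\sum_{r=1}^q(-1)^{r-1}a_r .$$

The connected set $R_{r+1}+i_{r+1}$ avoids $i_r$, so it lies in $R_r$. Thus $a_1\ge\dots\ge a_q$, which is the order used in [2].

The set $S$ is *exceptional* if $s$ is odd and $\Delta$ equals $(d-1)/2$ for even $q$, or $d/2$ for odd $q$. Since $\Delta$ is an integer, the condition on $\Delta$ already makes $s=d+q$ odd. Let $\varepsilon\in\{0,1\}$ be the remainder of $q$ modulo 2. Then $S$ is exceptional exactly when

$$2\Delta=d-1+\varepsilon. \tag{3.1}$$

**Theorem 3.2** (Balas and de Souza [2, Theorem 5.8]). *Let $P(G,b)$ be full dimensional, let $S$ be an orderly minimal connected dominator with $|S|\le b$, and let every vertex outside $S$ be free. Then (2.1) is facet defining for $P(G,b)$ if and only if $S$ is not exceptional.*

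*Proof.* By Proposition 3.1, it suffices to show that a nonzero balanced vector exists if and only if (3.1) holds. For $i\in S_D$, the split $(S-i,\emptyset)$ imposes the condition $w_i=w(S)$.

If $q=0$, summing these conditions gives $w(S)=s\,w(S)$. Hence $w(S)=0$ and $w=0$. Also (3.1) fails, because $\Delta=0$ and $d=s\ge2$.

Let $q\ge1$. Up to the order of the parts, the only other splits are the pairs $(L_r,R_r)$. So $w$ is balanced if and only if, for some number $t$,

$$w_i=t\quad(i\in S_D),\qquad w(S)=t,\qquad w(L_r)=w(R_r)\quad(1\le r\le q).$$

Set $w_i=t$ on $S_D$, and describe $w$ on $S_Q$ by its tail sums $x_r=w(\{i_{r+1},\dots,i_q\})$, $0\le r\le q$. These are arbitrary except that $x_q=0$. We have $w(S)=dt+x_0$ and $w(R_r)=a_rt+x_r$. When $w(S)=t$, we also have

$$w(L_r)=t-w(R_r+i_r)=t-a_rt-x_{r-1}.$$

The remaining conditions therefore read

$$x_0=(1-d)t,\qquad x_{r-1}+x_r=(1-2a_r)t\quad(1\le r\le q). \tag{3.2}$$

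For each $t$, this recurrence has exactly one solution $x_0,\dots,x_q$, and $t=0$ gives $w=0$. Adding the equations with alternating signs yields

$$(-1)^qx_q=(1-d-\varepsilon+2\Delta)\,t.$$

So $x_q=0$ can be met with $t\ne0$ if and only if (3.1) holds. □

**Example.** Let $G$ consist of the path $1,2,3,4,5$, the edge $(2,4)$, and three leaves attached to $1$, $3$ and $5$ respectively. Take $b=5$ and $S=\{1,\dots,5\}$. For any vertex $v$, there are two leaves $\ell,\ell'$ neither equal nor adjacent to $v$, and $v$ can be added to either shore of $(\{\ell\},\{\ell'\})$. Hence $P(G,b)$ is full dimensional. Each leaf is free by (b).

Here $S_D=\{1,3,5\}$, $(i_1,i_2)=(2,4)$ and $(a_1,a_2)=(2,1)$, so $S$ is exceptional. With $t=1$, the recurrence gives the balanced vector $(1,-1,1,-1,1)$, and (2.1) does not define a facet.

**Remark 3.3.** In [2], $a_r$ is defined as $|A\cap S_D|$ for a tight pair $(A,B)$ that misses $i_r$. The proof there names the shores so that $A\cap S=R_r$ for every $r$, which is what makes its matrix $Q$ triangular. We have made this convention part of the definition, because the shores cannot be named independently for each $r$. In the example, exchanging them at $i_1$ alone would change $\Delta$ from 1 to 0. The choice of the list $i_1,\dots,i_q$ does not matter, since (3.1) is equivalent to the existence of a nonzero balanced vector.

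## 4 A Generalization

No general criterion is given in [2] for dominators that are not orderly. Proposition 3.1 does not use orderliness, so it remains only to find the balanced vectors.

A *block* of $G[S]$ is the vertex set of a maximal connected subgraph that has no articulation point of its own. We use the standard tree structure of blocks (see [5, Section 3.1]). Joining each vertex of $S$ to the blocks that contain it gives a tree $T$. For $i\in S$, the components of $G[S-i]$ are the intersections of $S$ with the components of $T-i$. Their number $k_i$ is thus the number of blocks that contain $i$.

Call $i$ a *hinge* if $i\in S_Q$ and $k_i=2$. Let $\Gamma$ be the graph whose nodes are the blocks, with an edge for each hinge joining the two blocks that contain it. Since $T$ is a tree, $\Gamma$ is a forest. Give each block $K$ the weight $|K|-1$. Call a tree of $\Gamma$ *level* if the two classes of its bipartition have the same total weight. In particular, an isolated node is not level.

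**Theorem 4.1.** *Let $P(G,b)$ be full dimensional, let $S$ be a minimal connected dominator with $|S|\le b$, and let every vertex outside $S$ be free. Then (2.1) is facet defining for $P(G,b)$ if and only if some tree of $\Gamma$ is not level.*

*Proof.* We first show that $w$ is balanced if and only if there is a vector $y\in\mathbb R^S$, zero outside the hinges, such that

$$w(X)=y_i\quad\text{for every }i\in S\text{ and every component }X\text{ of }G[S-i]. \tag{4.1}$$

If (4.1) holds, both parts of any split at $i$ have weight $y_i$, so $w$ is balanced. Conversely, let $w$ be balanced. Each component $X$ of $G[S-i]$ forms a split with the rest of $S-i$, so (4.1) holds with $y_i=w(S-i)/2$. Summing over the components gives $k_iy_i=2y_i$, so $y_i=0$ if $k_i\ne2$. The split $(S-i,\emptyset)$ gives $y_i=0$ if $i\in S_D$.

Now consider the following system, in a number $t$ and a vector $y$ that is zero outside the hinges:

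$$y(K)=(|K|-1)\,t\quad\text{for every block }K. \tag{4.2}$$

It asks for values on the edges of $\Gamma$ with a prescribed sum at each node. On a tree, removing leaves one at a time determines all edge values and satisfies all node equations but the last. Every edge has one end in each class of the bipartition, so the last equation holds exactly when the prescribed sums have equal totals on the two classes. Thus $t=0$ forces $y=0$, and a solution with $t\ne0$ exists if and only if every tree of $\Gamma$ is level. By Proposition 3.1, it remains to show that such a solution exists if and only if a nonzero balanced vector does.

Let $w\ne0$ be balanced, take $y$ as in (4.1), and put $t=w(S)$. For a block $K$ and $i\in K$, let $X_i$ be the component of $G[S-i]$ that contains $K-i$. The sets $S\setminus X_i$, $i\in K$, partition $S$, since they correspond to the components left when the node $K$ is deleted from $T$. Hence $t=\sum_{i\in K}(t-y_i)$, which is (4.2). Moreover $w_i=t-k_iy_i$ by (4.1), so $t=0$ would give $y=0$ and $w=0$. Thus $t\ne0$.

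Conversely, let $(y,t)$ solve (4.2) with $t\ne0$, and put $w_j=t-k_jy_j$ for $j\in S$. Let $X$ be a component of $G[S-i]$, and root $T$ at $i$. Each block $K$ has $|K|-1$ children, and each vertex of $X$ is the child of exactly one block. Summing (4.2) over the blocks in the component of $T-i$ that contains $X$ therefore gives

$$y_i+\sum_{j\in X}k_jy_j=|X|\,t.$$

This says that $w(X)=y_i$, so $w$ is balanced. It is nonzero because $w(S)=w_i+k_iy_i=t$. □

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the inequality (2.1) is facet defining whenever $|S|$ is even.*

*Proof.* Counting children in the rooted tree $T$ shows that the block weights add up to $s-1$. If every tree of $\Gamma$ is level, this sum is even. □

In the example of Section 3, $\Gamma$ is a path whose nodes have weights $1,2,1$. It is level, in agreement with Theorem 3.2.

## 5 Concluding Remarks

Under the assumptions of Theorem 4.1, the only obstruction to (2.1) defining a facet is an equation that changes sign when the shores are exchanged. For an orderly dominator, the alternating sum in the definition of an exceptional set is the condition for the recurrence (3.2) to end at zero. For a general minimal connected dominator, there is one such condition for each tree of $\Gamma$. The argument depends on the symmetry of (2.1), so it does not address the asymmetric inequalities of Sections 6–9 of [2].
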